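# Cube-root Estimation of a Survival Distribution with Current Status Data under an Entropy Bound on the Monitoring Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a marginal survival function $S$ at a point $t$ from current status data with covariate-dependent monitoring times. We assume that $S'(t)<0$, that the conditional monitoring density $g$ is bounded away from zero and infinity near $t$, and that $g$ and the conditional distribution function $F$ of the survival time are continuous at $t$. Van der Vaart and van der Laan (2006) proved a cube-root limit law for an isotonic estimator. They required estimators of both $F$ and $g$ to lie in classes of uniform entropy $O(\varepsilon^{-V})$ with $V<2$, and the product of their errors to be $o(n^{-1/3})$. We remove the rate condition and raise the exponent. If $g$ lies in a known class with $V<3$, then, with no model for $F$, a monotone estimator has the limit law obtained when $F$ and $g$ are known. This also holds for time-dependent covariates under coarsening at random, with $g$ modelled from time zero. For time-independent covariates, a correct class for $F$ with $V<2$ may replace the class for $g$. Over general classes neither exponent can be increased, even if both classes are correct. The estimator is not computationally efficient.

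## 1 Introduction

In a current status study each subject is examined once, at a time $C$. The examination reveals only $\Delta=1\{T\le C\}$, where $T$ is the survival time. A covariate or covariate process $L$ accounts for the dependence between $T$ and $C$. From $n$ independent subjects we wish to estimate $S(t)=P(T>t)$. Write $F(c\mid L)$ for the conditional distribution function of $T$, and $g(c\mid L)$ for the conditional density of $C$.

Without covariates the maximum likelihood estimator converges at rate $n^{1/3}$ (Groeneboom and Wellner, 1992). Building on van der Laan and Robins (1998), van der Vaart and van der Laan (2006, Theorem 2.2) retain this rate with covariates. They differentiate the concave majorant of a doubly robust estimator of $\int S$. Their preliminary estimators $F_n$ and $g_n$ must range over classes of entropy exponent $V<2$, and the product of their errors must be $o_P(n^{-1/3})$ near $t$.

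Westling and Carone (2020) give a general theory of such estimators. For monotone dose-response curves, Westling, Gilbert and Carone (2020) replace the entropy condition by cross-fitting, and Doss (2025) constructs confidence intervals. These results keep the condition on the product. If $F$ is unrestricted, no rate can be guaranteed for $F_n$, and the condition falls on $g_n$ alone. An entropy exponent $V$ guarantees in general only the rate $n^{-1/(2+V)}$, so this route calls for $V<1$.

The product can be improved upon in other settings. Bonvini and Kennedy (2022) use higher order influence functions for dose-response curves in Hölder models. For functionals estimable at rate $\sqrt n$, balancing methods need essentially only one nuisance parameter to be simple. See Hirshberg and Wager (2021), Wang and Shah (2024), Gu, Yin, Cai and Fan (2026) and Gu (2026). Applied to the subjects examined near $t$, these methods suggest the Donsker boundary $V=2$.

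We show that the boundary for the monitoring model is $V=3$. Under the positivity and continuity conditions (2.1)–(2.2), a correct model for $g$ with $V<3$ yields the cube-root limit law with the variance for known $F$ and $g$. No model for $F$ and no rate condition are needed, and the covariates may be time-dependent. For time-independent covariates the boundary for a model for $F$ is $V=2$, and beyond both boundaries the cube-root rate can be unattainable even when both models are correct. At the boundaries we obtain the rate only up to logarithms. The limit laws are for a fixed distribution.

The exponent 3 comes from the monotonicity of $1\{T\le c\}$. The bias is an inner product of $F_n-F$ with the error of $g_n$. We split that error by chaining. A component of size $e$ has about $\exp(e^{-V})$ possible values. Its inner product with $F$ can be estimated from subjects examined up to $h$ time units later, with bias $eh$ and random error $e(e^{-V}/nh)^{1/2}$. A separate choice of $h$ for each $e$ gives $n^{-1/3}e^{1-V/3}$, which is summable over dyadic $e$ exactly when $V<3$. We then construct $F_n$ to reproduce all these inner products.

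Fitting a regression to many inner products is known as multiaccuracy. Kim et al. (2022) use it in place of propensity weighting, and Hu, Peale and Reingold (2022) relate it to the fat-shattering dimension. Our fitting procedure is a form of approachability or defensive forecasting (Blackwell, 1956; Vovk, Takemura and Shafer, 2005), run on data-dependent nets as in Lazaric and Munos (2009). The nets are exponentially large, so the results concern what is statistically possible.

Section 2 treats time-independent covariates and Section 3 covariate processes. Sections 4 and 5 contain the lemmas on sequential fitting and on covering numbers.

We put $b=n^{-1/3}$, $m=\lfloor n/\log n\rfloor$ and $\bar F=1-F$. The letter $K$ denotes a constant that may change from line to line. We write $x\lesssim y$ for $x\le Ky$ and $x\preceq y$ for $x\le K(\log n)^Ky$. The truncation of $x$ to $[-e,e]$ is $[x]_e$. An event has *high probability* if its complement has probability $O(n^{-q})$ for every $q$. Such bounds will be uniform over the polynomially many events that we intersect. Expectations of estimated functions are over a new observation, unless stated otherwise.

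## 2 Time-independent Covariates

Let $L\in\mathbb R^p$, and let $T$ and $C$ be independent given $L$. Fix compact intervals $I$ and $I_0\subset(0,\infty)$, with $I$ in the interior of $I_0$ and $t$ in the interior of $I$. We assume throughout that, for a known $\eta>0$,

$$\eta\le g(c\mid L)\le 1/\eta,\qquad c\in I_0, \tag{2.1}$$

$$S'(t)\text{ exists},\quad S'(t)<0,\quad (F,g)(c\mid L)\xrightarrow{P}(F,g)(t\mid L)\ \text{ as }c\to t. \tag{2.2}$$

A *model of exponent $V$* is a countable, uniformly bounded class $\mathcal U$ of measurable functions such that, with a known constant,

$$\sup_Q\log N(\varepsilon,\mathcal U,L_2(Q))\lesssim\varepsilon^{-V},\qquad 0<\varepsilon\le1. \tag{2.3}$$

The supremum is over probability measures. A function *follows* the model if it is an almost everywhere limit of a sequence of members. On $I_0\times\mathbb R^p$ this refers to the product of Lebesgue measure and the law of $L$. Countability serves only to ensure measurability. Models $\mathcal G$ for $g$ take values in $[\eta,1/\eta]$, and models $\mathcal F$ for $F$ take values in $[0,1]$.

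### 2.1 Isotonization

Set aside a fixed number of auxiliary samples of size $m$. Let $\mathbb P_n$ be the empirical measure of the remaining $n-o(n)$ observations. Each operation below uses a new auxiliary sample, but parallel instances of the same operation share one. We also use independent uniform random variables.

Divide $I$ into cells $J=(s_0,s_0+\ell]$ of equal length $\ell\asymp b$, and let $d_J$ be the distance from $J$ to $t$. On each cell we shall construct from the auxiliary samples:

- a function $F_n$ with values in $[0,1]$;
- a function $g_n$ bounded away from zero and infinity;
- a continuous estimator $B_n(s)$ of $\int_{s_0}^sE\bar F_n(c\mid L)\,dc$, with $B_n(s_0)=0$.

Starting from $\mathbb S_n(\min I)=0$, define

$$\mathbb S_n(s)-\mathbb S_n(s_0)=\mathbb P_n\Big[1\{s_0<C\le s\}\frac{F_n(C\mid L)-\Delta}{g_n(C\mid L)}\Big]+B_n(s),\qquad s\in J. \tag{2.4}$$

The estimator $\hat S_n$ is the left derivative of the least concave majorant of $\mathbb S_n$ on $I$. It is nonincreasing, and its construction does not involve $t$.

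**Theorem 2.1** *Let $\mathcal G$ and $\mathcal F$ be models of exponents $V_g<3$ and $V_F<2$. There is one choice of $(F_n,g_n,B_n)$ with the following property. If (2.1)–(2.2) hold, and $g$ follows $\mathcal G$ or $F$ follows $\mathcal F$, then*

$$n^{1/3}\big(\hat S_n(t)-S(t)\big)\rightsquigarrow -S'(t)\operatorname*{argmax}_{u\in\mathbb R}\big\{\sigma Z(u)+\tfrac12S'(t)u^2\big\},\qquad \sigma^2=E\frac{F(t\mid L)\bar F(t\mid L)}{g(t\mid L)}, \tag{2.5}$$

*where $Z$ is standard two-sided Brownian motion.*

**Proof.** Given the auxiliary samples, the bias of (2.4) as an estimator of $\int_{s_0}^sS$ is at most $\ell r_J$ in absolute value, where

$$r_J=\frac1\ell\sup_{s\in J}\Big|\int_{s_0}^sE\Big[\Big(\frac g{g_n}-1\Big)(F_n-F)\Big]dc\Big|+\frac1\ell\sup_{s\in J}\Big|B_n(s)-\int_{s_0}^sE\bar F_n\,dc\Big|.$$

Propositions 2.2 and 2.3 give one construction for each model. When that model is correct,

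$$\max_J\frac{r_J}{b+d_J}\xrightarrow{P}0, \tag{2.6}$$

$$\frac1\ell\int_JE\big[(F_n-F)^2+(g_n-g)^2\big]dc\xrightarrow{P}0\quad\text{for every sequence of cells with }d_J\to0. \tag{2.7}$$

To choose between the constructions, enumerate as $E_1,E_2,\dots$ the intersections of rational boxes with $I_0\times\mathbb R^p$. With $\mathbb P_m$ an auxiliary empirical measure, put

$$\Theta_n=\inf_{g'\in\mathcal G}\sum_k2^{-k}\Big|\mathbb P_m\Big[1_{E_k}(C,L)-\int1_{E_k}(c,L)g'(c\mid L)\,dc\Big]\Big|.$$

If $g$ follows $\mathcal G$, then $\Theta_n=O_P(m^{-1/2})$. Otherwise $g$ lies outside the $L_2$-closure of $\mathcal G$, which is compact. In that case the uniform law of large numbers, valid by (2.3), shows that $\Theta_n$ has a positive limit. We use the construction for $\mathcal G$ if $\Theta_n\le n^{-1/4}$, and that for $\mathcal F$ otherwise. Then (2.6)–(2.7) hold under either hypothesis.

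At most $K(1+|u|)$ cells meet the interval between $t$ and $t+ub$. By (2.6), uniformly in $u\in(I-t)/b$,

$$Z_n(u):=\frac{\mathbb S_n(t+ub)-\mathbb S_n(t)-S(t)ub}{b^2}=W_n(u)+\frac1{b^2}\int_t^{t+ub}\big(S(c)-S(t)\big)dc+(1+u^2)\,o_P(1),$$

where

$$W_n(u)=b^{-2}(\mathbb P_n-P)\Big[\big(1\{C\le t+ub\}-1\{C\le t\}\big)\frac{F_n-\Delta}{g_n}\Big].$$

The integral term tends to $\frac12S'(t)u^2$ locally uniformly. It is at most $-u^2/K$ on the whole range, because $S$ is monotone, $S'(t)<0$ and $I$ is bounded.

Condition on the auxiliary samples. Then $W_n$ is indexed by indicators of intervals times one bounded function, which is a VC class. The usual maximal inequality gives $E\sup_{|u|\le r}|W_n(u)|\lesssim\sqrt r$. For $u>0$, by (2.2) and (2.7),

$$\operatorname{var}W_n(u)=\frac1b\int_t^{t+ub}E\Big[\frac g{g_n^2}\big(F\bar F+(F_n-F)^2\big)\Big]dc+o(1)\xrightarrow{P}\sigma^2u,$$

and similarly for $u<0$. Increments over disjoint intervals are asymptotically uncorrelated, the increment over $[u,u']$ has variance $\lesssim|u-u'|$, and the individual summands are $O(b)$. Theorem 2.11.22 of van der Vaart and Wellner (1996), applied along subsequences, gives $W_n\rightsquigarrow\sigma Z$ on compact sets.

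We finish with the switching relation (van der Vaart and van der Laan, 2006, Lemmas 4.1 and 4.2). It states that $\hat S_n(t)<S(t)+xb$ if and only if the largest maximizer of the upper semi-continuous envelope of $Z_n(u)-xu$ is negative. Summing the maximal inequality over dyadic shells gives

$$P\big(|W_n(u)|>\varepsilon u^2\text{ for some }|u|\ge r\big)\lesssim\varepsilon^{-1}r^{-3/2},$$

so this maximizer is $O_P(1)$. By the argmax theorem it converges in law to the maximizer of $\sigma Z(u)+\frac12S'(t)u^2-xu$. Since $Z$ has stationary increments, the latter is distributed as the argmax in (2.5) plus $x/S'(t)$. This proves (2.5). ∎

### 2.2 Preliminary Estimators under the Monitoring Model

We use notation that will also serve in Section 3. Let $\rho(c\mid L)$ be the conditional probability that the covariates up to time $c$ are observed, and put $\lambda=g/\rho$. Here $\rho\equiv1$. Steps 2–4 below use only that $\rho$ is nonincreasing and uniformly Lipschitz in $c$, with values in $[\eta,1]$. Let $\rho'$ and $\lambda'$ be the corresponding functions for $g'\in\mathcal G$.

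For an interval $J$ define the measures

$$\mu_J\varphi=\frac1{|J|}\int_JE\big[\rho(c\mid L)\varphi(c,L)\big]dc,\qquad \nu_J\varphi=\frac1{|J|}E\big[1_J(C)\varphi(C,L)\big]=\mu_J(\lambda\varphi).$$

A subprobability measure is completed by a dummy point, at which all functions vanish. Each subject supplies a draw $X=(U,L)$ from $\mu_J$, with $U$ uniform on $J$. It also supplies a draw $X'$ from $|J|\nu_J$, equal to $(C,L)$ if $C\in J$ and to the dummy point otherwise.

Put $H(e)=Ke^{-V}\log^2n$, with $K$ large enough for Section 5. Since an exponent can always be increased, we may take $V\ge2$.

**Proposition 2.2** *Let $g$ follow a model of exponent $V\ge2$. Let $n^{-1/2}\le\ell\lesssim n^{-1/(V+1)}$ and $n^{-1/V}\le e\le1$. There are $(F_n,g_n,B_n)$ such that, with high probability, for all cells,*

$$r_J\preceq\frac{e^{-V-1}}{n\ell}+e\,n^{-1/(V+1)}+n^{-1/3}e^{1-V/3}+n^{-1/V}+e\,d_J. \tag{2.8}$$

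*If $V<3$, $\ell\asymp b$ and $e=n^{-1/12}$, then (2.6) and (2.7) hold.*

**Proof.** Fix a cell $J$.

*Step 1: the estimator $g_n$ and a chain for its error.* Lemma 5.3, with $Q=\mu_J$ and $h=\ell$, gives $g_n\in\mathcal G$ such that, with high probability,

$$\mu_J\big(|g_n-g|-Ke\big)_+\preceq e^{-V-1}/(n\ell). \tag{2.9}$$

Put $u=(g/g_n-1)/\rho$. The first term of $r_J$ equals $\sup_s|\mu_J(1_{c\le s}\,u\,(F_n-F))|$. By (2.9), for $e_0$ a large multiple of $e$, replacing $u$ by $[u]_{e_0}$ costs at most the first term of (2.8).

Apply Lemma 5.2, with $Q=\mu_J$ and $h=1$, to the functions

$$1_{c\le s}\,\big[(g'/g_n-1)/\rho'\big]_{e_0},\qquad g'\in\mathcal G,\ s\in\mathbb Q.$$

For the scales $e_k=2^{-k}e_0\ge n^{-1/V}$, $k\ge1$, this gives sets $\mathcal V_k$ of at most $\exp H(e_k)$ functions bounded by $3e_k$. With high probability, whatever the $[0,1]$-valued function $F_n$,

$$\sup_s\big|\mu_J\big(1_{c\le s}\,u\,(F_n-F)\big)\big|\preceq\frac{e^{-V-1}}{n\ell}+n^{-1/V}+\sum_k\max_{v\in\mathcal V_k}\big|\mu_J\big(v(F_n-F)\big)\big|. \tag{2.10}$$

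*Step 2: local averages.* Let $J'\subset I_0$ be an interval of length $h\in[n^{-1/2},1]$. For a given function $Y$ of one observation, put

$$A_{J'}(Y)=h^{-1}E\big[1_{J'}(C)\,Y/\lambda(C\mid L)\big].$$

We claim that, for $|Y|\le1$ and $x\ge1$, this can be estimated with error

$$\preceq(nh)^{-1/V}+\sqrt{x/(nh)}. \tag{2.11}$$

The failure probability is $\lesssim\exp(-x)$, conditionally on an event of high probability that does not depend on $Y$.

Apply Lemma 5.2 to the model $\{1/\lambda'\}$ and the measure $h\nu_{J'}$, obtaining sets $\mathcal V_i'$ at scales $e_i'\ge(nh)^{-1/V}$. Then apply Lemma 4.1 to the $[-1,1]$-valued functions $f$, with

$$D_v(f)=h^{-1}1_{J'}(C)\,v(C,L)\big(Y-f(C,L)\big),\qquad v\in\mathcal V_i'.$$

Take $a_v=Ke_i'$, $x_v=x+2H(e_i')$, $\beta_v=0$ and $R=R_*=0$. The rule $f_z=\operatorname{sign}\sum z_vv$ makes $\sum z_vD_v(f_z)\le0$ pointwise, so (4.1) holds. The sets $\mathcal V_i'$ are symmetric, so the lemma bounds $|PD_v(\bar f)|$. Summing along the chain of $1/\lambda$ gives

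$$|A_{J'}(Y)-A_{J'}(\bar f)|\preceq(nh)^{-1/V}+\sum_ie_i'\sqrt{\frac{x+(e_i')^{-V}}{nh}}.$$

Because $V\ge2$, this is of the order (2.11). Finally, $A_{J'}(\bar f)=\mu_{J'}\bar f$. We estimate it by a sample mean, with error at most $K\sqrt{x/m}$ by Hoeffding's inequality. This proves the claim.

*Step 3: one window for each scale.* Let

$$h_k=h_*\max\big\{n^{-1/(V+1)},\,(ne_k^V)^{-1/3}\big\}\le h_*.$$

Let $J^-,J,J^+,J^{++}$ be consecutive intervals, the three new ones of length $h_k$. The constant $h_*$ is chosen small enough that they lie in $I_0$. Note that $\ell\lesssim h_k$.

For $v\in\mathcal V_k$ put $\bar v(L)=\ell^{-1}\int_Jv(c,L)\,dc$. For $h=h_k$ and $x=2H(e_k)$ the bound (2.11) is $\preceq h_k$. By a union bound, with high probability, Step 2 estimates every $A_{J^+}(\bar v\Delta)$ by a number $\hat A_v\in[-3e_k,3e_k]$ with error $\preceq e_kh_k$. It also estimates

$$p_k=A_{J^{++}}(\Delta)-A_{J^-}(\Delta)$$

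by a number $\hat p_k$ with error $\preceq h_k$.

For $c<c'$ we have

$$\rho(c'\mid L)1_{T\le c'}-\rho(c\mid L)1_{T\le c}=\rho(c'\mid L)1_{c<T\le c'}+O(c'-c).$$

Multiply by $v(c,L)$, take expectations, and average over $(c,c')\in J\times J^+$. This yields

$$|A_{J^+}(\bar v\Delta)-\mu_J(vF)|\lesssim e_k\big(P(T\in J\cup J^+)+h_k\big).$$

Averaging the same identity over $J^-\times J^{++}$, without the factor $v$, yields

$$\eta\,P(T\in J\cup J^+)-Kh_k\le p_k\lesssim h_k+d_J.$$

The last inequality uses $|S(c)-S(t)|\lesssim|c-t|$, which follows from (2.2). It is the only inequality here with an unknown constant. We can therefore compute $\beta_k=Ke_k\big((\hat p_k)_++h_k(\log n)^K\big)$, and with high probability

$$|\hat A_v-\mu_J(vF)|\le\beta_k\preceq e_k(h_k+d_J),\qquad v\in\mathcal V_k. \tag{2.12}$$

*Step 4: the estimator $F_n$.* We start from a histogram. Partition the covariate space by the first $\lfloor\log\log n\rfloor$ sets of a fixed sequence that generates its $\sigma$-field. On each atom let $F^0$ be the mean of the auxiliary $\Delta_i$ with $C_i\in J$, or zero if there are none.

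The mean squared $L_2(\nu_J)$-distance from $F^0$ to the projection of $F$ on the step functions is $\lesssim(\log n)/(m\ell)\to0$. Let $\varphi$ be any function of finitely many of the generating indicators. It is eventually a step function. If $d_J\to0$, then by (2.2) the squared projection error is at most $KE(\varphi(L)-F(t\mid L))^2+o(1)$, and the first term can be made arbitrarily small. Since $\mu_J\lesssim\nu_J$,

$$R_*:=\mu_J(F-F^0)^2\xrightarrow{P}0\qquad\text{if }d_J\to0. \tag{2.13}$$

Apply Lemma 4.1 to the $[0,1]$-valued functions $f$, with $h=1$ and

$$D_{v,\pm}(f)=\pm\big(\hat A_v-(vf)(X)\big),\qquad R(f)=\mu_J(f-F^0)^2.$$

For $v\in\mathcal V_k$ use the constants $a=6e_k$, $x=2H(e_k)$ and $\beta=\beta_k$. Given weights $z$, put $\varphi=\sum(z_{v,+}-z_{v,-})v$. Up to a term not involving $f$, the left side of (4.1) is

$$\mu_J\big[-\varphi f+(f-F^0)^2/m\big].$$

This is minimized by the truncation $f_z$ of $F^0+m\varphi/2$ to $[0,1]$, which requires no knowledge of $\mu_J$. Comparison with $f=F$, together with (2.12), verifies (4.1).

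Let $F_n$ be the output of the lemma. With high probability, for all $v\in\mathcal V_k$,

$$\big|\mu_J\big(v(F_n-F)\big)\big|\le2\beta_k+Ke_k\sqrt{H(e_k)/m}\preceq e_k(h_k+d_J).$$

There are $O(\log n)$ scales, all between $n^{-1/V}$ and $e_0$. Hence

$$\sum_ke_k(h_k+d_J)\preceq e\,n^{-1/(V+1)}+n^{-1/3}e^{1-V/3}+n^{-1/V}+e\,d_J.$$

In view of (2.10), the first term of $r_J$ satisfies (2.8).

*Step 5: the estimator $B_n$.* Let $B_n(s)$ be the auxiliary sample mean of $\int_{s_0}^s\bar F_n(c\mid L)\,dc$. Hoeffding's inequality on a grid of mesh $1/n$ shows that the second term of $r_J$ is $\preceq n^{-1/2}$ with high probability. This completes the proof of (2.8).

Now let $V<3$, $\ell\asymp b$ and $e=n^{-1/12}$. The first four terms of (2.8) are powers of $n$ with exponents

$$\frac{V-7}{12},\qquad-\frac1{12}-\frac1{V+1},\qquad-\frac13-\frac{3-V}{36},\qquad-\frac1V.$$

All are smaller than $-1/3$, which gives (2.6). Consistency of $g_n$ follows from (2.9). On the event (2.12), Lemma 4.1 bounds the conditional mean of $R(F_n)$ by $R_*+o(1)$. Consistency of $F_n$ then follows from (2.13). This gives (2.7). ∎

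### 2.3 Preliminary Estimators under the Survival Model

Here we adjust the weights instead of the regression. This is a local, sequential version of the balancing of Hirshberg and Wager (2021).

**Proposition 2.3** *Let $F$ follow a model of exponent $V>1$. Let $n^{-1/2}\le\ell\le1$ and $1/n\le e\le1$. There are $(F_n,g_n,B_n)$ such that, with high probability, for all cells,*

$$r_J\preceq\frac{e^{-V-1}}{n\ell}+(n\ell)^{-1/V}+\frac{e^{1-V/2}}{\sqrt{n\ell}}+n^{-1/2}. \tag{2.14}$$

*If $V<2$, $\ell\asymp b$ and $e=n^{-1/12}$, then (2.6) and (2.7) hold.*

**Proof.** Let $Q=\ell\nu_J$. Keeping $X'$ only when $\Delta=1$ gives a draw from $F\,dQ$. Lemma 5.3 with $h=1$ therefore gives $F_n\in\mathcal F$ with

$$\nu_J(|F_n-F|-9e)_+\preceq e^{-V-1}/(n\ell).$$

Apply Lemma 5.2, with the same $Q$ and $h=\ell$, to the functions $1_{c\le s}[F'-F_n]_{9e}$, for $F'\in\mathcal F$ and $s\in\mathbb Q$. This gives sets $\mathcal V_k$ at scales $e_k$ between $(n\ell)^{-1/V}$ and $9e$.

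On the atoms of Step 4, let $1/w^0$ be the sample mean of $1_J(C)/\ell$, truncated to $[\eta,1/\eta]$. The argument for (2.13) gives $R_*:=\nu_J(1/g-w^0)^2\xrightarrow{P}0$ if $d_J+\ell\to0$.

Apply Lemma 4.1 to functions $w$ with values in $[\eta,1/\eta]$, with

$$D_v(w)=\ell^{-1}(vw)(X')-v(X),\qquad R(w)=\nu_J(w-w^0)^2.$$

Take $h=\ell$, $a_v=Ke_k$, $x_v=2H(e_k)$ and $\beta_v=0$. We have $PD_v(w)=\nu_J(v(w-1/g))$. Thus the truncation of $w^0-\frac m2\sum z_vv$ to $[\eta,1/\eta]$ minimizes the left side of (4.1), and comparison with $w=1/g$ verifies that condition.

Let $1/g_n$ be the output. With high probability,

$$|\mu_J(v(g/g_n-1))|\preceq e_k^{1-V/2}(n\ell)^{-1/2},\qquad v\in\mathcal V_k.$$

Sum along the chain, use $\mu_J\lesssim\nu_J$ for the truncation and chaining errors, and take $B_n$ as in Step 5. This gives (2.14). For the last assertion, each term of (2.14) is smaller than $b$ by a power of $n$. Consistency follows from the first display and from the bound on the mean of $R(1/g_n)$ in Lemma 4.1. ∎

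### 2.4 Sharpness of the Exponents

Say that the rate $n^\gamma$ is *unattainable* in a set of distributions if, for every estimator sequence $\tilde S_n$, there is a fixed distribution in the set under which $n^\gamma(\tilde S_n-S(t))$ is not bounded in probability. All distributions below satisfy (2.1)–(2.2). In the negative statements $\eta$ is taken sufficiently small.

**Theorem 2.4**

*(i) If $V_g>3$ and $V_F>2$, there are models of these exponents and a number $\gamma<1/3$ such that $n^\gamma$ is unattainable among the distributions that follow both models.*

*(ii) If $g$ follows a model of exponent $V_g\ge3$, then $S(t)$ can be estimated with error $O_P(n^{-1/V_g}(\log n)^K)$. For each $\gamma>1/V_g$ there is such a model in which $n^\gamma$ is unattainable.*

*(iii) The same holds for models for $F$ of exponent $V_F\ge2$, with $1/(V_F+1)$ in place of $1/V_g$.*

**Proof.** For the upper bounds use the average slope of $\mathbb S_n$ over the cell $J$ containing $t$. Its error is $O_P(r_J+\ell+(n\ell)^{-1/2})$. In (2.8) take $\ell\asymp n^{-1/V}$ and $e=n^{-1/(V(V+1))}$. In (2.14) take $\ell\asymp n^{-1/(V+1)}$ and $e=1$.

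The lower bounds use mixtures of simultaneous perturbations of $F$ and $g$, as in Robins et al. (2009). Give an absent model the exponent $\infty$. Suppose that $\alpha,\beta,\kappa>0$ satisfy

$$\max(1-3\alpha,\ 1-\alpha-3\beta)<\kappa\le\min(\alpha V_F,\ \beta V_g). \tag{2.15}$$

We show that $n^\gamma$ is unattainable for every $\gamma>\alpha+\beta$. The three assertions follow by taking $(\alpha,\beta)$ equal to $(\frac15-\delta,\frac2{15})$, $(\delta,1/V_g)$ and $(1/(V_F+1),\delta)$ respectively, with $\delta$ small.

Let $L$ be uniform on $[0,1]$, and let $\epsilon_j(L)=\pm1$ be its independent binary digits. Put $\tau=\max I_0$. We specify $F$ and $g$ on $I_0$. The remaining mass of $T$ is placed at $\min I_0$ and at $\tau+1$. The remaining mass of $C$ is spread uniformly over $[\tau+2,\tau+3]$. Initially $g=1/(4|I_0|)$, and $F$ increases linearly from $1/3$ to $2/3$.

We modify this pair in stages $r=1,2,\dots$, associated with rapidly increasing sample sizes $n=n_r$. Put $a=a_r=n^{-\alpha}$ and $e=e_r=n^{-\beta}$. With $\phi(x)=\min\{1,(2-|x|)_+\}$, define

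$$\phi_r(c)=\phi\Big(\frac{c-t}{a\log n}\Big),\qquad\chi_r(c)=\phi\Big(\frac{c-t}{ae\log n}\Big),$$

so that $\phi_r\chi_r=\chi_r$. Reserve for stage $r$ a block of $N_r=\lceil\exp(n^\kappa)\rceil$ new digits. The stage has one option for each digit $j$ in the block, and an option $0$:

$$j:\ (F,g)\mapsto\big(F+a\phi_r\epsilon_j,\ g(1+e\chi_r\epsilon_j)\big),\qquad\quad 0:\ (F,g)\mapsto(F+ae\chi_r,\ g).$$

Choose the $n_r$ so that $\sum_r1/\log n_r$ is small, $n_{r+1}^\kappa\ge2n_r^\kappa$, and $n_r(a_{r+1}+e_{r+1})\le a_re_r/r$.

Every sequence of options converges uniformly. The change in $F$ at stage $r$ is constant in $c$ near $t$ and has Lipschitz constant at most $1/\log n_r$. Hence $F$ remains increasing and in $[1/4,3/4]$, the derivative $S'(t)$ is unchanged, and (2.1)–(2.2) hold.

Let $\mathcal F$ and $\mathcal G$ consist of the results of finitely many stages. The results of at most $r$ stages have log-cardinality $\lesssim n_r^\kappa$. They form uniform nets of radii $Ka_{r+1}$ and $Ke_{r+1}$ in the two classes. Since $n_r^\kappa\le a_r^{-V_F}$ and $n_r^\kappa\le e_r^{-V_g}$, the classes have the required exponents.

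Fix the options before stage $r$, and stop after that stage. Let $p_j$ be the density of one observation under option $j$. For $\Delta=1$ and $c\in I_0$,

$$p_j=g(F+ae\chi_r)+\epsilon_j\,g(a\phi_r+e\chi_rF).$$

The same calculation for the other outcomes shows that $p_j=p_0(1+\epsilon_j\psi)$, where $p_0$ and $\psi$ do not involve the new digits, and

$$P_0\psi^2\lesssim(a^3+ae^3)\log n.$$

The chi-square divergence of $N_r^{-1}\sum_{j\ne0}P_j^n$ from $P_0^n$ therefore equals $N_r^{-1}\big((1+P_0\psi^2)^n-1\big)$. By (2.15) this tends to zero, uniformly in the earlier options.

All options $j\ne0$ give the same value of $S(t)$, and option $0$ changes it by $ae$. Given an estimator sequence, some option thus satisfies

$$P\big(|\tilde S_n-S(t)|\ge ae/2\big)\ge\tfrac12-o(1).$$

Select such an option at each stage in turn. The later stages change the law of $n_r$ observations by $o(1)$ in total variation, and change $S(t)$ by $o(a_re_r)$. Under the limiting distribution,

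$$\limsup_nP\big(|\tilde S_n-S(t)|\ge n^{-\alpha-\beta}/4\big)\ge\tfrac12.\qquad∎$$

## 3 Time-dependent Covariates

Now let $L$ be a cadlag process in $\mathbb R^p$, and let $L^c$ be its path stopped at $c$. The observation is $(C,\Delta,L^C)$. Call a measurable function of $(c,L)$ *adapted* if it depends only on $(c,L^c)$. We assume coarsening at random: the density of $C$ given $(T,L)$ is an adapted function $g(c\mid L)$. Write $\bar G(c\mid L)=1-\int_0^cg$. From here on $F(c\mid L)$ denotes an adapted version of $P(T\le c\mid L^c)$.

The estimating function in Section 3 of van der Vaart and van der Laan (2006) contains an integral of $\bar F(s\mid L^s)$ over $s$. This involves the path after $C$, which is not observed. An estimator based on the observed data must correct for this loss of covariates. For that purpose we model $g$ on $[0,\tau]$, where $\tau=\max I_0$.

Accordingly, members $g'$ of $\mathcal G$ are now adapted functions with

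$$0\le g'\le1/\eta\ \text{ on }[0,\tau],\qquad g'\ge\eta\ \text{ on }I_0,\qquad\bar G'(\tau\mid L):=1-\int_0^\tau g'\ge\eta.$$

Condition (2.3) and the notion of following the model refer to $[0,\tau]$ times the path space.

**Theorem 3.1** *Let $\mathcal G$ be such a model, of exponent $V<3$. There are $(F_n,g_n,B_n)$, computed from the observed data, such that (2.5) holds whenever (2.1)–(2.2) hold and $g$ follows $\mathcal G$. If $V\ge3$, then $S(t)$ can be estimated under the same conditions with error $O_P(n^{-1/V}(\log n)^K)$.*

For example, suppose that $L_c\in[0,1]^p$ and that the hazard of $C$ is $\lambda_0(c)\exp\theta(L_c)$. Let $\log\lambda_0$ range over a ball of functions of bounded variation, and $\theta$ over a Hölder ball of order $s$. The exponent is $\max(1,p/s)$, so $s>p/3$ suffices. By comparison, the usual rate $n^{-s/(2s+p)}$ for $\theta$ is $o(n^{-1/3})$ only if $s>p$.

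**Proof.** We establish Proposition 2.2 in the present setting. The passage from (2.6)–(2.7) to (2.5), and the upper bound in Theorem 2.4(ii), then apply unchanged. Indeed, coarsening at random gives $E[\varphi(C,L)\Delta]=\int E[\varphi gF]\,dc$ for bounded adapted $\varphi$, and all the functions that we fit are adapted.

Take $\rho=\bar G$, so that $\lambda$ is the hazard of $C$. The draw $X$ from $\mu_J$ is $(U,L^U)$ if $C>U$, and the dummy point otherwise. For $g',g''\in\mathcal G$ and $c\le\tau$,

$$|\bar G'-\bar G''|^2(c\mid L)\le\tau\int_0^\tau(g'-g'')^2(s\mid L)\,ds.$$

Hence $\{\bar G'\}$ has exponent $V$. So do $\{\lambda'\}$, $\{g'/\bar G'^2\}$ and, on $I_0$, $\{1/\lambda'\}$.

In Step 1, apply Lemma 5.3 to the hazard twice: on $J$ to obtain $\lambda_n$, and on $[0,\tau]$ to obtain $\tilde\lambda_n$. Put $g_n=\lambda_n\exp(-\int_0^c\tilde\lambda_n)$. This is bounded away from zero and infinity on $J$, and

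$$|g_n-g|\lesssim|\lambda_n-\lambda|+9\tau e+\int_0^\tau\big(|\tilde\lambda_n-\lambda|-9e\big)_+\,ds.$$

Since $\bar G\ge\eta$, the last integral has expectation $\preceq e^{-V-1}/n$. Thus (2.9) holds.

Steps 2 and 3 are unchanged. The variable $\bar v\Delta$ is observed when $C\in J^+$, because $J^+$ lies to the right of $J$.

In Step 4, enumerate the events $\{L_s\in E\}$, with $s$ rational and $E$ a rational box. Among the first $\lfloor\log\log n\rfloor$ of them keep those with $s\le s_0$. Then $F^0$ is adapted. Letting $c\uparrow t$ in (2.2) shows that $F(t\mid L)$ is almost surely measurable with respect to the events with $s<t$. Each of these events is eventually used when $s_0\to t$, so (2.13) remains valid.

It remains to replace Step 5. Fix $s\in J$, let $U$ be uniform on $J$, and put $Y=1\{U\le s\}\bar F_n(U\mid L)$. We must estimate $\ell\,EY$, although $Y$ is observed only if $C>U$. For adapted $f$ with values in $[0,1]$ and bounded adapted $v$, define the observable variables

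$$Y_f=Y1\{C>U\}+f(C,L)1\{C\le U\},\qquad D_v(f)=\int_0^{C\wedge U}v(c,L)\big(Y_f-f(c,L)\big)\,dc.$$

For $v_*=g/\bar G^2$ we have

$$Y_f+D_{v_*}(f)=\frac{Y_f}{\bar G(C\wedge U\mid L)}-\int_0^{C\wedge U}\frac{fg}{\bar G^2}\,dc.$$

This is the augmented weighting formula of Robins and Rotnitzky (1992). Its mean given $(L,U)$ is $Y+\int_0^Ufg/\bar G-\int_0^Ufg/\bar G=Y$. Hence

$$EY=EY_f+PD_{v_*}(f)\qquad\text{for every }f. \tag{3.1}$$

We choose $f$ to make the last term small. Apply Lemma 5.2 to $\{g'/\bar G'^2\}$ under $\mu_{[0,\tau]}$, with $h=1$. Then apply Lemma 4.1 to the resulting variables $D_v$, with $h=1$, $a_v=Ke_k$, $x_v=2H(e_k)$, $\beta_v=0$ and $R=R_*=0$.

To verify (4.1), put $\Phi(c)=\int_0^c\sum z_vv$ and $f_z=1\{\Phi>0\}$, which is adapted. The function $\Phi$ is absolutely continuous with $\Phi(0)=0$, so $\int_0^cf_z\,d\Phi=\Phi(c)_+$. Since $0\le Y_{f_z}\le1$,

$$\sum z_vD_v(f_z)=\Phi(C\wedge U)\,Y_{f_z}-\Phi(C\wedge U)_+\le0.$$

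Moreover, $D_v$ is linear in $v$, and $|PD_v(f)|\lesssim\mu_{[0,\tau]}|v|$. With high probability the output $\bar f$ therefore satisfies

$$|PD_{v_*}(\bar f)|\preceq n^{-1/V}+n^{-1/2}\sum_ke_k^{1-V/2}\preceq n^{-1/V}.$$

For $s$ on a grid of mesh of order $1/n$, let $B_n(s)$ be $\ell$ times a new sample mean of $Y_{\bar f}$. Put $B_n(s_0)=0$ and interpolate linearly. By (3.1) and Hoeffding's inequality, the second term of $r_J$ is $\preceq n^{-1/V}$, as (2.8) requires. ∎

With time-dependent covariates, knowledge of $F$ cannot compensate for a larger monitoring model.

**Theorem 3.2** *Let $V\ge3$ and $\gamma>1/V$, and let $\eta$ be sufficiently small. There are a model $\mathcal G$ of exponent $V$ and a single function $F$ such that $n^\gamma$ is unattainable among the distributions that satisfy (2.1)–(2.2), follow $\mathcal G$ and have this $F$.*

**Proof.** Fix $0<t_0<\min I_0$. Let $\xi$ be uniform on $[0,1]$. Given $\xi$, let $\zeta$ be Bernoulli with mean $q(\xi)$, and put $L_c=(\xi,\zeta1\{c\ge t_0\})$. Given $L$, let $T$ be uniform on $[t_0,t_0+2\tau]$ if $\zeta=1$, and equal to $t_0+2\tau$ otherwise. Given $(T,L)$, let $C$ be uniform on $[t_0,t_0+2\tau]$ with probability $\pi(\xi)$, and uniform on $[0,t_0]$ otherwise. On $[0,\tau]$ we then have

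$$F(c\mid L)=\zeta\,\frac{(c-t_0)_+}{2\tau},\qquad S(c)=1-Eq(\xi)\,\frac{(c-t_0)_+}{2\tau}.$$

Thus $F$ does not depend on $(q,\pi)$. The observation is a fixed randomization of $(\xi,1_{C>t_0},\zeta1_{C>t_0})$.

Start from $q=\pi=1/2$ and repeat the construction in the proof of Theorem 2.4, using the digits of $\xi$ and the options

$$j:\ (q,\pi)\mapsto\big(q+a\epsilon_j,\ \pi(1+e\epsilon_j)\big),\qquad\quad0:\ (q,\pi)\mapsto(q+ae,\ \pi).$$

Take $\kappa=1$, $\beta=1/V$ and $0<\alpha<\gamma-\beta$. Since $n^\kappa=e^{-V}$, the model has exponent $V$. Again $p_j=p_0(1+\epsilon_j\psi)$, now with $P_0\psi^2\lesssim a^2+e^2=o(1)$. The chi-square divergence is at most $\exp(o(n)-n)$. Option $0$ changes $S(t)$ by a fixed multiple of $ae$, and the selection of options proceeds as before. ∎

## 4 Sequential Fitting

Let $\mathcal S$ be a convex set of functions. For $j$ in a finite set, let $D_j(f)$ be a known function of one observation that is affine in $f\in\mathcal S$. Suppose that, for known $a_j>0$ and $h\in(0,1]$,

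$$|D_j(f)|\le a_j/h,\qquad P|D_j(f)|\le a_j,\qquad f\in\mathcal S.$$

Let $\beta_j\ge0$ and $x_j>0$ be known, with $\delta=\sum_j\exp(-x_j)\le1$. Let $R:\mathcal S\to[0,K]$ be convex and let $R_*\in[0,K]$. The last two may depend on $P$.

**Lemma 4.1** *Suppose that a known measurable rule $z\mapsto f_z\in\mathcal S$ satisfies, for all nonnegative weights $z$,*

$$\sum_jz_jPD_j(f_z)+\frac{R(f_z)}m\le\sum_jz_j\beta_j+\frac{R_*}m. \tag{4.1}$$

*From $m$ observations one can compute $\bar f\in\mathcal S$ such that the mean of $R(\bar f)$ over these observations is at most $R_*+\delta$ and, with probability at least $1-K\delta$,*

$$PD_j(\bar f)\le\beta_j+5a_j\sqrt{x_j/(mh)}\qquad\text{for all }j.$$

**Proof.** The bound is trivial for indices with $x_j>mh$, so we discard them. For the others put

$$\gamma_j=a_j^{-1}\sqrt{x_jh/m},\qquad c_j=\gamma_j\beta_j+x_j/m.$$

Then $|\gamma_jD_j|\le1$ and $P(\gamma_jD_j)^2\le x_j/m$.

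Start with $M_{j,0}=\exp(-x_j)$. At step $i$ let $f_i=f_z$ for the weights $z_j=\gamma_j\exp(-c_j)M_{j,i-1}$. Let $D_{ji}$ be the value of $D_j(f_i)$ at the $i$th observation, and set

$$M_{j,i}=M_{j,i-1}\exp(\gamma_jD_{ji}-c_j).$$

The output is $\bar f=m^{-1}\sum_if_i$.

Let $E_{i-1}$ denote expectation given the first $i-1$ observations. Use $\exp y\le1+y+y^2$ for $|y|\le1$, and then (4.1). This gives

$$E_{i-1}\sum_jM_{j,i}+\frac{R(f_i)}m\le\sum_jM_{j,i-1}\exp(-c_j)(1+c_j)+\frac{R_*}m\le\sum_jM_{j,i-1}+\frac{R_*}m.$$

Hence $\sum_jM_{j,m}+m^{-1}\sum_iR(f_i)$ has mean at most $\delta+R_*$. The assertion on $R$ follows by convexity. By Markov's inequality, outside probability $K\delta$ we have $M_{j,m}\le\exp x_j$ for all $j$, that is,

$$\gamma_j\sum_iD_{ji}\le m\gamma_j\beta_j+3x_j.$$

The same exponential inequality shows that $\exp\sum_{i\le k}\{\gamma_j(PD_j(f_i)-D_{ji})-x_j/m\}$ is a supermartingale in $k$. So, outside probability $\delta$,

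$$\gamma_j\sum_i\big(PD_j(f_i)-D_{ji}\big)\le2x_j\qquad\text{for all }j.$$

Add the last two displays and divide by $m\gamma_j$. ∎

## 5 Covering Numbers

Condition (2.3) is preserved by Lipschitz functions of finitely many bounded classes (van der Vaart and van der Laan, 2006, Lemma 5.1). It holds for a single bounded function and for the indicators $1_{c\le s}$. The derived classes above therefore satisfy it with constants that do not depend on $n$, the cell or the earlier samples.

In this section $\mathcal U$ is a model of exponent $V>1$, and $Q$ is a subprobability measure from which we can sample. Limits are taken $Q$-almost everywhere. Recall that $H(e)=Ke^{-V}\log^2n$.

**Lemma 5.1** *Let $1/n\le e\lesssim1$. From $m$ draws one can select $\mathcal N\subset\mathcal U$ with $\log|\mathcal N|\lesssim e^{-V}\log^2n$ and the following property. With high probability, every $u$ that follows $\mathcal U$ has a $u^*\in\mathcal N$ with $Q(|u-u^*|>e)\lesssim H(e)/m$.*

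**Proof.** Suppose that $\mathcal U$ shatters $d$ points with margin $\gamma$. By the Varshamov–Gilbert bound it contains $\exp(d/K)$ functions that are $\gamma$-separated in $L_2$ of the uniform measure on these points. Hence its fat-shattering dimension satisfies $\operatorname{fat}_\gamma\lesssim\gamma^{-V}$.

By Alon et al. (1997), a uniformly bounded class restricted to $N$ points has a $\gamma$-net in the supremum norm of log-cardinality $\lesssim(1+\operatorname{fat}_{\gamma/4})\log^2(KN/\gamma)$. See also Anthony and Bartlett (1999, Theorem 12.8). Thus on any $2m$ points $\mathcal U$ has an $e/10$-net of log-cardinality $\lesssim e^{-V}\log^2n$. Let $\mathcal N$ be a maximal $e/2$-separated subset of $\mathcal U$ in the supremum norm on the sample. It has the stated size.

Consider the event that some $u,u'\in\mathcal U$ are within $e/2$ on the sample while $Q(|u-u'|>e)>\delta$, where $m\delta\ge8$. Given this event, with probability at least $1/2$ an independent sample of size $m$ has at least $m\delta/2$ points with $|u-u'|>e$. On the pooled sample replace $|u-u'|$ by an element $\psi$ of an $e/5$-net for the class of such differences. The set $\{\psi>3e/4\}$ then contains no point of the first sample and at least $m\delta/2$ points of the second.

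For fixed $\psi$ this has probability at most $2^{-m\delta/2}$ under random pairwise exchanges of the two samples. A union bound, with $\delta=KH(e)/m$, proves the assertion for $u\in\mathcal U$. For a limit of members, pass to a subsequence with the same $u^*$ and use Fatou's lemma. ∎

**Lemma 5.2** *Let $\mathcal U$ be bounded by $e_0\lesssim1$, and let $Q$ have mass $\lesssim h$, where $n^{-1/2}\le h\le1$. Consider the scales $e_k=2^{-k}e_0\ge(nh)^{-1/V}$, $k\ge1$. From $m$ draws one can construct symmetric sets $\mathcal V_k$ of at most $\exp H(e_k)$ functions bounded by $3e_k$ with the following property. With high probability, every $u$ that follows $\mathcal U$ has $v_k\in\mathcal V_k$ such that*

$$h^{-1}Q\Big|u-\sum_kv_k\Big|\preceq(nh)^{-1/V}.$$

**Proof.** If there are no such scales, the empty sum will do. Otherwise take the nets $\mathcal N_k$ of Lemma 5.1 at the scales $e_k$, and $\mathcal N_0=\{0\}$. Let $\mathcal V_k$ consist of the functions $\pm[u'-u'']_{3e_k}$ with $u'\in\mathcal N_k$ and $u''\in\mathcal N_{k-1}$. Given $u$, let $u_k\in\mathcal N_k$ be its approximation, and put $v_k=[u_k-u_{k-1}]_{3e_k}$.

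At a point where $|u-u_k|\le e_k$ for all $k$, no truncation occurs. The error there is at most the last scale, which is less than $2(nh)^{-1/V}$. At any other point, let $k$ be the first index at which the inequality fails. Then $\sum_{j<k}v_j=u_{k-1}$, and the error is at most $e_{k-1}+\sum_{j\ge k}3e_j\le8e_k$. These points contribute at most

$$K\sum_k\frac{e_kH(e_k)}{mh}\preceq(nh)^{-1/V}.\qquad∎$$

The last lemma is a relative-error version of the minimum distance method of Yatracos (1985).

**Lemma 5.3** *Let $u\ge0$ follow $\mathcal U$, and let $1/n\le e\le1$ and $0<h\lesssim1$. Suppose that we have $2m$ independent pairs $(X,X')$, where $X$ is a draw from $Q$ and $X'$ is a draw from $hu\,dQ$. Then one can select $\hat u\in\mathcal U$ such that, with high probability,*

$$Q\big(|\hat u-u|-9e\big)_+\preceq e^{-V-1}/(nh).$$

**Proof.** Apply Lemma 5.1 to the first half of the sample, obtaining $\mathcal N$ and $u^*$. Let $E$ range over the sets $\{u'-u''>8e\}$ with $u',u''\in\mathcal N$. On the second half, let $Q_m$ be the empirical measure of $X$, and let $\Gamma(u',E)$ be the sample mean of

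$$h^{-1}1_E(X')-(u'1_E)(X).$$

This variable has mean $Q((u-u')1_E)$, variance $\lesssim Q(E)/h$ and absolute value $\lesssim1/h$. Put $\kappa=H(e)/(mhe)$. By Bernstein's inequality and a union bound, with high probability, for all $u'\in\mathcal N$ and all $E$,

$$|\Gamma(u',E)-Q((u-u')1_E)|\le eQ(E)+K\kappa,\qquad|Q_m(E)-Q(E)|\le\tfrac12Q(E)+K\kappa.$$

Let $\hat u$ minimize $\max_E\{|\Gamma(u',E)|-4eQ_m(E)\}$ over $u'\in\mathcal N$. Since $|Q((u-u^*)1_E)|\le eQ(E)+K\kappa$, this criterion is at most $K\kappa$ at $u^*$, and hence at $\hat u$. It follows that $|Q((u-\hat u)1_E)|\le7eQ(E)+K\kappa$, and so

$$|Q((u^*-\hat u)1_E)|\le8eQ(E)+K\kappa.$$

The two choices $E=\{\pm(\hat u-u^*)>8e\}$ give $Q(|\hat u-u^*|-8e)_+\lesssim\kappa$. Combine this with $Q(|u^*-u|-e)_+\lesssim\kappa$. ∎
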